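# Coherence width: when checking coherence is local, and when it is tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how hard it is to check Walley's (strong) coherence of conditional lower previsions on finite spaces, when the template of the collection is prescribed but its numbers and the sizes of its spaces are not. The answer is governed by an integer $w$, the *coherence width* of the template. For every $k$ at least equal to the arity (the largest number of variables in one assessment), all incoherences can be exposed by inequalities on $k$ variables at a time if and only if $k\ge w$. When the credal sets are given by finite lists of rational mass functions, coherence can be decided in time $d^{O(w)}N^{O(1)}$, where $d$ bounds the sizes of the spaces and $N$ is the length of the input. Conversely, if FPT $\ne$ W[1], coherence is decidable in polynomial time on a recursively enumerable class of templates of bounded arity only if its width is bounded. For bounded arity and large width, the exponent is optimal up to a factor $O(\log w)$ under the Exponential Time Hypothesis. The lower bounds already hold for precise, strictly positive probability tables. On the same classes, and again if FPT $\neq$ W[1], strong coherence is tractable whenever weak coherence is, while the converse fails.

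**Keywords.** Strong and weak coherence, coherence graphs, compatibility of conditional distributions, treewidth, complexity dichotomy.

## 1 Introduction

Imagine that a quantity $X_v$ is attached to each vertex of a large square grid. Along each edge $e$, running from $u$ rightwards or upwards to $v$, we make an observation $Y_e$, for which a first expert supplies a model $\underline P(Y_e|X_u,X_v)$. A second expert supplies one more model per edge, always of the same one of two forms:

$$\text{(a)}\quad \underline P(Y_e,Z_e|X_u,X_v),\qquad\qquad \text{(b)}\quad \underline P(Y_e|X_u),$$

where $Z_e$ is a further observation. We want to know whether all these assessments are coherent in the sense of Walley [20].

Miranda and Zaffalon [15] asked how far such a task can be made local by looking only at the *template* of the assessments, that is, at the variables on either side of each bar. Their coherence graphs split a collection into *superblocks* that can be checked separately, and they later combined this with propagation on junction trees [16]. These tools do not separate (a) from (b): each gives a single superblock, and its junction trees are at least as wide as the grid. We shall see that coherence can nevertheless be checked four variables at a time in case (a), and in polynomial time. In case (b) no bounded number of variables suffices, and no algorithm of any kind runs in polynomial time, unless FPT = W[1].

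Our aim is to draw this line for general templates over finite spaces. After some preliminaries in Section 2, we define the *coherence width* $w$ of a template in Section 3, and obtain upper bounds in terms of $w$ in Section 4. The main results show that these bounds are the right ones.

- **Locality** (Theorem 3). Let $k$ be at least the arity of the template. Every incoherent collection can be refuted using $k$ variables at a time if and only if $k\ge w$. This needs no complexity assumption.
- **Tractability** (Theorem 4). Let the credal sets be listed explicitly, and assume FPT $\ne$ W[1]. On a recursively enumerable class of templates of bounded arity, coherence is decidable in polynomial time if and only if $w$ is bounded.

The lower bounds are free to choose the sizes of the spaces. They use only precise and strictly positive tables, so they also apply to the statistical problem of whether given conditional distributions have a common joint.

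One consequence concerns weak coherence, which was suggested in [15] to lend itself to local reasoning more readily than strong coherence. Computationally the order is the opposite: under the assumptions of the second result, tractability of weak coherence implies that of strong coherence, and not conversely (Corollary 1).

Hardness results are known for unrestricted probabilistic assessments [5, 10], and recently for two conditionals encoded by circuits [9]. Tree-like structure has long been known to help [2, 16, 19]. Its necessity is known for constraint satisfaction [3, 11, 14], and there are related lower bounds for inference in Bayesian networks [13]. We know of no earlier such converse for coherence. We rely on the results for constraint satisfaction, but two obstacles prevent their direct use.

The first is that a conditional assessment places no restriction on its conditioning variables. The tables of a Bayesian network, for instance, are coherent whatever its treewidth. Section 5 shows when and how several assessments can impose such restrictions together. The second is that a reduction has to write down the exact conditionals of a joint distribution that encodes a solution, without knowing that solution. Section 7 does so by hiding the solution from every individual assessment.

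## 2 Coherence and refutations

We consider finitely many variables $X_v$, $v\in V$, with non-empty finite spaces $\mathcal X_v$. For $U\subseteq V$ we write $\mathcal X_U=\prod_{v\in U}\mathcal X_v$, and $x_U$ for the restriction of $x$ to $U$. A *gamble* is a real function on $\mathcal X_V$. We use the same letter for a mass function, its marginals, its conditionals and its expectation.

A *template* $T$ is a finite family of $m$ pairs $(O_j,I_j)$ of disjoint subsets of $V$, with $O_j\neq\emptyset$. We call $j$ a *member* of $T$ and $V_j=O_j\cup I_j$ its *scope*, and we assume that the scopes cover $V$. The *arity* is $r=\max_j|V_j|$. A *collection* with template $T$ consists of a choice of the spaces and, for each member, a separately coherent conditional lower prevision $\underline P_j(X_{O_j}|X_{I_j})$ on the gambles that depend only on $V_j$. We put $\overline P_j(f|x)=-\underline P_j(-f|x)$.

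A *row* is a pair $a=(j,x)$ with $x\in\mathcal X_{I_j}$. We associate it with the event $\{X_{I_j}=x\}$, whose indicator is $\mathbb 1_a$, and put $G_j(f|x)=\mathbb 1_a\,(f-\underline P_j(f|x))$.

**Definition 1** ([20, Section 7.1.4]). Choose a gamble $f_j$ in the domain of each $\underline P_j$, a row $(j_0,x_0)$, and a gamble $f_0$ in the domain of $\underline P_{j_0}$. Consider

$$\sum_{j\in T}\sum_{x\in\mathcal X_{I_j}}G_j(f_j|x)-G_{j_0}(f_0|x_0).\tag{1}$$

The *active* rows are $(j_0,x_0)$ and the rows $(j,x)$ on which $f_j$ is not identically zero. The collection is *coherent* if, for all such choices, (1) is non-negative at some point of an active row. It is *weakly coherent* if (1) is always non-negative at some point.

A collection is *precise* if each row carries a single mass function $P_j(\cdot|x)$. A joint mass function $p$ is then *compatible* with it if $p(x_{V_j})=p(x_{I_j})P_j(x_{O_j}|x_{I_j})$ for all $j$ and $x$. A precise collection is weakly coherent if and only if it has a compatible joint [15, Remark 1].

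**Definition 2.** A gamble $g=\mathbb 1_a f(X_{O_j})$ on the row $a=(j,x)$ is a *bet* if $\underline P_j(g|x)>0$, and a *weak bet* if $\overline P_j(g|x)>0$. A *refutation* is a non-empty finite family of weak bets, all but at most one of them bets, whose sum is nowhere positive. It is *$k$-local* if minus its sum is a sum of non-negative gambles, each depending on at most $k$ variables.

The sets of variables used by a $k$-local refutation are arbitrary, and need not be arranged in a tree.

**Lemma 1.** *A collection is incoherent if and only if it has a refutation.*

*Proof.* Suppose that (1) is negative on all active rows. It vanishes elsewhere. Add $\varepsilon\mathbb 1_a$ to the last term, and to each term $G_j(f_j|x)$ with $f_j$ not identically zero on its row, where $a$ is the row of the term. The last term becomes a weak bet and the others become bets. As $\mathcal X_V$ is finite, their sum is nowhere positive for small $\varepsilon>0$.

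Conversely, take a refutation and single out a term $g_0$, on a row $(j_0,x_0)$, such that the others are bets. Let $f_0=-g_0$, and let $f_j$ be the sum of the other terms on rows of $j$. By superadditivity, $\underline P_j(f_j|x)>0$ on each row carrying one of these terms. Thus (1) is the sum of the refutation minus a positive multiple of the indicator of each active row, and it is negative on all these rows. ∎

In particular, a precise collection with a strictly positive compatible joint is coherent, because each weak bet has positive expectation under that joint.

## 3 Knots and coherence width

For a non-empty set $B$ of members, put

$$V(B)=\bigcup_{j\in B}V_j,\qquad I(B)=\bigcap_{j\in B}I_j,\qquad O(B)=V(B)\setminus I(B).$$

The set $O(B)$ increases with $B$. It may contain variables that never appear to the left of a bar.

**Definition 3.** A non-empty set $B\subseteq A$ is *barren in* $A$ if $V_j\cap O(B)=\emptyset$ for every $j\in A\setminus B$. A *knot* is a non-empty set of members whose only barren subset is itself.

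The first term is borrowed from the barren nodes of influence diagrams [18].

**Proposition 1.** *The maximal knots contained in a set $A$ of members form a partition of $A$. They can be found in polynomial time, and ordered as $K_1,\dots,K_p$ so that each $K_i$ is barren in $K_1\cup\dots\cup K_i$.*

*Proof.* The monotonicity of $O(\cdot)$ gives two facts. First, a barren subset of a barren subset of $A$ is barren in $A$, so a minimal barren subset is a knot. Second, if $B$ is barren in $A$ and meets $K\subseteq A$, then $B\cap K$ is barren in $K$. Hence a knot is either contained in $B$ or disjoint from it.

Remove minimal barren subsets one after another. The sets removed are knots, and each knot lies in one of them, so they are the maximal knots. The required order is the reverse of the order of removal.

The smallest barren set containing $j$ is obtained by starting from $B=\{j\}$ and adding members whose scopes meet $O(B)$ for as long as possible. A smallest one of these sets, as $j$ varies, is a minimal barren subset. ∎

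Let $G_K$ be the undirected graph on $V(K)$ in which two variables are adjacent when they lie in a common scope $V_j$, $j\in K$. If $K$ is a knot then $G_K$ is connected, since the members lying in one component form a barren set.

A *tree decomposition* of a graph is a tree of vertex sets, called *bags*, such that each edge lies in a bag and the bags containing any given vertex form a non-empty subtree. Every clique then lies in a bag. The *treewidth* $\operatorname{tw}$ is the least possible size of the largest bag, minus one.

**Definition 4.** The *coherence width* of $T$ is

$$w(T)=1+\max\{\operatorname{tw}(G_K):K\text{ is a maximal knot of }T\}.$$

*Example 1.* In case (a) of the Introduction, the two members attached to an edge form a knot with $O=\{Y_e,Z_e\}$. This knot is barren, so $w=4$.

In case (b), a barren set $B$ that contains one member attached to $e$ contains both, because of $Y_e$. Then $X_v\in O(B)$, so $B$ also contains the members attached to another edge at $v$. Therefore $I(B)=\emptyset$, and $B=T$ because the grid is connected. The whole template is a knot, and its width exceeds the treewidth of the grid. ♦

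*Remark 1.* The members that lie in no superblock of [15] can be removed one at a time as barren singletons, starting from the leaves of the coherence graph. The remaining superblocks share no variables. So each maximal knot is a singleton or lies inside a superblock. ♦

## 4 Coherence width as a tool to check coherence

**Proposition 2.** *If a collection is incoherent, then so is its restriction to some maximal knot, and the collection has a $w(T)$-local refutation.*

*Proof.* Let $B$ be barren in the disjoint union $A\cup B$, and suppose that the restrictions to $A$ and to $B$ are coherent. Assume that $A\cup B$ has a refutation, and write its sum as $g_A+g_B$ according to the rows of its terms.

Each row of $B$ lies within one event $\{X_{I(B)}=y\}$. If there are terms of $B$ within that event, their sum is positive somewhere, by Lemma 1. So for every $y$ some value of $X_{O(B)}$ makes $g_B\ge0$. Since $g_A$ does not depend on $X_{O(B)}$, we get $g_A\le0$. The refutation has terms in $A$, because $B$ is coherent, and these terms refute $A$. This is a contradiction. The first claim follows by induction along the order of Proposition 1.

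Now take a refutation inside a maximal knot $K$, with sum $g$, and a tree decomposition of $G_K$ with bags of size at most $w(T)$. Then $-g=\sum_t h_t\ge 0$, where $h_t$ depends only on the bag $t$. Let $t$ be a leaf with neighbour $t'$, and let $\bar h$ be the minimum of $h_t$ over the variables in $t\setminus t'$. These variables occur in no other bag. Set aside $h_t-\bar h\geq 0$, add $\bar h$ to $h_{t'}$, and delete $t$. The remaining sum is a minimum of the previous one, so it is still non-negative. Continuing until one bag is left shows that the refutation is $w(T)$-local. ∎

For computational statements, each row $a$ is given by a finite non-empty list $M_a$ of rational mass functions, whose lower envelope is its lower prevision. We let $N$ be the length of the input and $d=\max(2,\max_v|\mathcal X_v|)$.

**Theorem 1.** *With this representation, coherence can be decided in time $d^{O(w(T))}N^{O(1)}$.*

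The idea is to run the usual sequence of linear programmes [5, 21] on a junction tree of each knot.

*Proof.* By Proposition 2 we may treat each maximal knot $K$ separately. Call a non-empty family of bets with nowhere positive sum a *loss*. A weak bet on a row $a$ is a gamble on that row with positive expectation under some $q\in M_a$. Hence $K$ has a refutation if and only if, for some row $a$ and some $q\in M_a$, there is a loss after adding a copy of $a$ with list $\{q\}$. (Several bets on the copy can be merged into one.) It therefore suffices to detect losses.

Start with the set $\mathcal S$ of all rows. Look for a non-negative measure $\pi$ on $\mathcal X_{V(K)}$, and numbers $\lambda_{a,q}\ge0$ with total sum one, such that

$$\pi(X_{I_j}=x,\,X_{O_j}=\cdot\,)=\sum_{q\in M_a}\lambda_{a,q}\,q\qquad\text{for all }a=(j,x)\in\mathcal S.\tag{2}$$

If there is a solution, delete from $\mathcal S$ the rows of positive $\pi$-measure, of which there is at least one, and repeat. We claim that $\mathcal S$ becomes empty if and only if there is no loss.

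Suppose that a loss uses only rows in $\mathcal S$. By (2), each of its bets has a non-negative integral under $\pi$, which is positive if the row has positive measure. So none of its rows is deleted.

Conversely, suppose that (2) is infeasible for a non-empty $\mathcal S$. The left-hand sides range over a finitely generated cone and the right-hand sides over a polytope, and the two are disjoint. Some linear functional $(f_a)_{a\in\mathcal S}$ is therefore non-positive on the cone and positive on the polytope. This says that the gambles $\mathbb 1_af_a$ form a loss.

Finally, a tree decomposition of $G_K$ with bags of size $O(w)$ can be found in time $2^{O(w)}N^{O(1)}$ [12]. Non-negative measures on the bags that agree on the intersections of adjacent bags are the marginals of a single measure, obtained by multiplying conditionals along the tree [19]. So we can replace $\pi$ by its marginals on the bags, and (2) becomes a linear programme of size $d^{O(w)}N^{O(1)}$. ∎

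## 5 Knots as tools to impose constraints

We now show that a knot $K$ can impose constraints on all the variables in $O(K)$, including those that appear only to the right of a bar.

**Definition 5.** Let $\mathcal Y_v$, $v\in V$, be non-empty finite sets. A *system* on a set $A$ of members is a family of sets $R_j\subseteq\mathcal Y_{V_j}$, $j\in A$. A *solution* is a point $y\in\mathcal Y_V$ with $y_{V_j}\in R_j$ for all $j\in A$. The system is *tenable* if for each $\delta>0$ there is a strictly positive mass function $q$ on $\mathcal Y_V$ such that

$$q(R_j|y_{I_j})\ge1-\delta\qquad\text{for all }j\in A\text{ and all }y_{I_j}.\tag{3}$$

This is Adams's probabilistic consistency [1] for the conditionals "if $y_{I_j}$ then $R_j$". Taking products of mass functions shows that a coordinatewise product of tenable systems is tenable. In particular, we may add coordinates that a system ignores.

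**Lemma 2.** *Let $K_1,\dots,K_p$ be the maximal knots of $A$, and let $q_1,\dots,q_p$ be strictly positive mass functions on $\mathcal Y_V$. There is a strictly positive $q$ with $q(y_{O_j}|y_{I_j})=q_i(y_{O_j}|y_{I_j})$ whenever $j\in K_i$. Consequently, a system on $A$ is tenable if it is tenable on each $K_i$.*

*Proof.* Use the order of Proposition 1. If $q'$ serves for $K_1,\dots,K_{p-1}$, put

$$q(y)=q'(y_{V\setminus O(K_p)})\,q_p(y_{O(K_p)}|y_{I(K_p)}).$$

The earlier scopes avoid $O(K_p)$, so their marginals are unchanged. For $j\in K_p$ we have $I(K_p)\subseteq I_j$ and $V_j\subseteq V(K_p)$, so the conditional is that of $q_p$. ∎

**Theorem 2.** *Let $K$ be a knot and $s=|O(K)|$. There are spaces $\mathcal Y_v$ and tenable systems $R^0,\dots,R^s$ on $K$, computable from the template, such that the mixed system $(R_j^{\tau(j)})_{j\in K}$ has no solution for any non-constant map $\tau:K\to\{0,\dots,s\}$.*

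Think of $0,\dots,s$ as hypotheses. The members can all adopt any one of them, but any disagreement produces a contradiction. The next lemma exploits this. Its hypothesis $t$ says that the first $t$ variables have been corrupted, and each member adopts the first hypothesis that explains its conditioning variables. The members can then agree only on $t=0$. The lemma is also the inductive step in the proof of the theorem.

**Lemma 3.** *Let $K$ be a knot for which Theorem 2 holds, with spaces $\mathcal Y_v$. Let $\mathcal D_v$ be non-empty finite sets, and put $\mathcal X_v=\mathcal D_v\times\mathcal Y_v$. For each $j\in K$, let $\mu_j$ be a mass function on $\mathcal D_{V_j}$ whose marginal on $I(K)$ is strictly positive. Then there is a system $(\Gamma_j)_{j\in K}$ on the spaces $\mathcal X_v$ such that:*

1. *every solution $(\xi,y)$ satisfies $\mu_j(\xi_{V_j})>0$ for all $j\in K$.*

*Moreover, for each $\delta\in(0,1)$ there is a map $\Phi$, taking mass functions on $\mathcal D_U$ to mass functions on $\mathcal X_U$ for all $U\subseteq V$, such that:*

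2. *$\Phi$ commutes with marginalisation, and $\Phi\mu$ is strictly positive whenever the marginal of $\mu$ on $U\setminus O(K)$ is;*
3. *$(\Phi\mu_j)(\Gamma_j|x_{I_j})\ge1-\delta$ for all $j\in K$ and all $x_{I_j}$;*
4. *if $\mu_j(\xi_{I_j})>0$, then $(\Phi\mu_j)(E|\xi_{I_j},y_{I_j})\ge\mu_j(E|\xi_{I_j})-\delta$ for all $E\subseteq\mathcal D_{V_j}$ and all $y_{I_j}$.*

The $\mu_j$ are not assumed to have a common joint.

*Proof.* Write $O(K)=\{v_1,\dots,v_s\}$. For $\mu$ on $\mathcal D_U$, let $\mu^t$ be obtained by replacing the coordinates in $U\cap\{v_1,\dots,v_t\}$ by independent uniform ones. Thus $\mu^0=\mu$, and each $\mu_j^s$ is strictly positive. Let $t_j(\xi_{I_j})$ be the least $t$ with $\mu_j^t(\xi_{I_j})>0$, and define

$$\Gamma_j=\{(\xi_{V_j},y_{V_j}):\ \mu_j^t(\xi_{V_j})>0\text{ and }y_{V_j}\in R_j^t,\text{ where }t=t_j(\xi_{I_j})\}.$$

Let $(\xi,y)$ be a solution. By Theorem 2, $t_j(\xi_{I_j})$ takes the same value $t$ for all $j\in K$. Suppose that $t\ge1$. As $v_t\notin I(K)$, some $j\in K$ has $v_t\notin I_j$. For this $j$, the marginals of $\mu_j^t$ and $\mu_j^{t-1}$ on $I_j$ coincide, which contradicts the minimality of $t$. Hence $t=0$, and this proves 1.

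Let $q^t$ satisfy (3) for $R^t$, with $\delta/2$ in place of $\delta$, and let $q_U^t$ be its marginal on $U$. Let $\gamma$ be the least positive number of the form $\mu_j^t(\xi_{I_j})q^t(y_{I_j})$. Put $\eta=\gamma\delta/(2s)$ and

$$\Phi\mu=\frac{\sum_{t=0}^s\eta^t\,\mu^t\otimes q^t_U}{\sum_{t=0}^s\eta^t}.\tag{4}$$

Property 2 is immediate. Fix $j$ and $x_{I_j}=(\xi_{I_j},y_{I_j})$, and let $t=t_j(\xi_{I_j})$. In the numerator of $\Phi\mu_j$, the terms before the $t$-th give $x_{I_j}$ no mass. The $t$-th gives it at least $\eta^t\gamma$, and the later ones give it at most $s\eta^{t+1}=\eta^t\gamma\delta/2$ in total. Therefore

$$(\Phi\mu_j)(\cdot|x_{I_j})\ \ge\ (1-\delta/2)\ \mu_j^t(\cdot|\xi_{I_j})\otimes q_{V_j}^t(\cdot|y_{I_j}).$$

This yields 3, and the case $t=0$ yields 4. ∎

*Proof of Theorem 2.* We use induction on $|K|$. If $|K|=1$ there is no non-constant $\tau$, and we take systems without restrictions. Let $|K|\ge2$.

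*Step 1: a smaller knot can enforce an equation.* Let $L$ be a knot with $|L|<|K|$. Consider an equation modulo 2 of the form

$$b_u=c\qquad\text{or}\qquad b_u=b_{u'}+c,\qquad\text{with }u\in O(L),\ u'\in I(L).$$

Let $\mu$ be uniform on its solutions in $\{0,1\}^V$. The marginal of $\mu$ outside $O(L)$ is uniform. Apply Lemma 3 to $L$, with $\mathcal D_v=\{0,1\}$ and the marginals of $\mu$. By properties 2 and 3, the mass functions $\Phi\mu$ show that the resulting system on $L$ is tenable. Some scope of $L$ contains $u$, and all its scopes contain $I(L)$. So by property 1 all solutions of the system satisfy the equation.

*Step 2: for every partition of $K$ into non-empty sets $A$ and $B$, there is a system on $K$ that has no solution, but is tenable on $A$ and tenable on $B$.* List the maximal knots of $A$ and those of $B$ together as $L_1,\dots,L_p$. None is barren in $K$. So for each $i$ there are $i'\ne i$ and a variable $u_i\in O(L_i)\cap V(L_{i'})$.

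If $u_i\in O(L_{i'})$ for some $i$, let $L_i$ enforce $b_{u_i}=0$ and let $L_{i'}$ enforce $b_{u_i}=1$.

Otherwise $u_i\in I(L_{i'})$ for all $i$. The map $i\mapsto i'$ has a cycle, which we renumber as $1,\dots,\ell$, with $\ell\ge2$. Let $L_i$ enforce $b_{u_i}=b_{u_{i-1}}$ for $2\le i\le\ell$, and let $L_1$ enforce $b_{u_1}=b_{u_\ell}+1$.

In both cases the systems from Step 1 share the bits $b_v$ and use separate auxiliary coordinates, and the remaining knots impose no restriction. The equations are contradictory, so there is no solution. Lemma 2 gives tenability on $A$ and on $B$.

*Step 3.* For each non-constant $\tau$, let $C^\tau$ be the system of Step 2 for $A=\tau^{-1}(\min\tau)$ and $B=K\setminus A$. Let $\mathcal Y_v$ be the product, over all these $\tau$, of the corresponding spaces. Define $R_j^t$ by requiring the $\tau$-coordinate to lie in $C_j^\tau$ for every $\tau$ with $\tau(j)=t$.

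For fixed $t$, the $\tau$-coordinate is restricted only by the members in $\tau^{-1}(t)$. This set lies on one side of the partition associated with $\tau$. So $R^t$ is a product of tenable systems, and is tenable. On the other hand, the $\tau$-coordinate of a solution of $(R_j^{\tau(j)})_{j\in K}$ would solve $C^\tau$, which is impossible.

All the spaces and systems have been given by finite, explicit constructions. ∎

From now on, Lemma 3 is available for every knot.

## 6 The limits of locality

**Theorem 3.** *Let $T$ be a template of arity $r$, and let $k\ge r$. Every incoherent collection with template $T$, on any finite spaces, has a $k$-local refutation if and only if $k\ge w(T)$. When $k<w(T)$, there is a counterexample that is precise and has strictly positive tables.*

For necessity, we build marginals that look consistent on any $k$ variables but describe an impossible parity pattern. Parity constructions of this kind go back to Tseitin, and are used for related purposes in [3, 4]. Lemma 3 makes the contradiction survive when only conditionals are retained.

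*Proof.* Sufficiency is Proposition 2. Let $k<w(T)$, and take a maximal knot $K$ such that $G=G_K$ has treewidth at least $k$. By the theorem of Seymour and Thomas [17], we can assign to each set $U$ of at most $k$ vertices a component $\beta(U)$ of $G-U$, in such a way that $U\subseteq U'$ implies $\beta(U')\subseteq\beta(U)$.

*The marginals.* Let $\mathcal D_v$ be the set of all sets of edges of $G$ incident with $v$. It is a singleton for $v\notin V(K)$. Fix a vertex $o$ of $G$. For each vertex $u$, choose uniformly a set $F$ of edges whose odd-degree vertices form the symmetric difference $\{o\}\triangle\{u\}$. Such sets exist because $G$ is connected. Let $\lambda^u$ be the law of $\xi$, where $\xi_v$ is the set of edges of $F$ at $v$.

If $u$ and $u'$ are joined by a path avoiding $U$, then $\lambda^u$ and $\lambda^{u'}$ have the same marginal on $U$. Indeed, taking the symmetric difference with that path is a bijection that leaves $\xi_U$ unchanged. For $U\subseteq V$ with $|U|\le k$, let $\mu_U$ be the marginal on $U$ of $\lambda^u$, for any $u\in\beta(U\cap V(K))$. The monotonicity of $\beta$ makes this family consistent under marginalisation.

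No $\xi$ has $\mu_{V_j}(\xi_{V_j})>0$ for all $j\in K$. For such a $\xi$, the two ends of each edge would agree on whether it is present, and $|\xi_v|$ would be odd exactly for $v=o$. But no graph has exactly one vertex of odd degree.

Let $\Delta$ be the support of $\mu_{I(K)}$. If $\Delta=\mathcal D_{I(K)}$, put $\mu'_U=\mu_U$. Otherwise, let $\mu'_U$ be the average of $\mu_U$ and the marginal on $U$ of the uniform distribution on $\{\xi:\xi_{I(K)}\notin\Delta\}$. The new family is consistent, and $\mu'_{I(K)}$ is strictly positive. Each scope of $K$ contains $I(K)$, so no $\xi$ with $\xi_{I(K)}\in\Delta$ has $\mu'_{V_j}(\xi_{V_j})>0$ for all $j\in K$.

Apply Lemma 3 to the $\mu'_{V_j}$, $j\in K$, with $\delta=1/(2m)$. The mass functions $\nu_U=\Phi\mu'_U$, $|U|\le k$, are consistent and strictly positive. For every $j\in T$, let $P_j(X_{O_j}|X_{I_j})$ be the conditional of $\nu_{V_j}$.

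*The collection is incoherent.* Consider all rows $a=(j,x)$ with $j\in K$ and with the $\mathcal D$-part of $x_{I(K)}$ in $\Delta$. By property 3, each $\mathbb 1_a(\mathbb 1_{\Gamma_j}-1+1/m)$ is a bet. The sum of these bets is

$$\mathbb 1_\Delta(\xi_{I(K)})\sum_{j\in K}\big(\mathbb 1_{\Gamma_j}-1+1/m\big).$$

By property 1, some $\Gamma_j$ fails at every point with $\xi_{I(K)}\in\Delta$. The sum is therefore nowhere positive.

*There is no $k$-local refutation.* Fix $x^0\in\mathcal X_V$, and for a gamble $f$ put

$$f_U(x)=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}f(x_{U'},x^0_{V\setminus U'}),\qquad \Lambda(f)=\sum_{|U|\le k}\nu_U(f_U).$$

Möbius inversion gives $f=\sum_Uf_U$. If $f$ depends only on $U_0$, then $f_U=0$ unless $U\subseteq U_0$. When $|U_0|\le k$, consistency thus gives $\Lambda(f)=\nu_{U_0}(f)$. So the linear functional $\Lambda$ is positive on every weak bet, and non-negative on every non-negative gamble of at most $k$ variables. A $k$-local refutation would give $\Lambda(0)>0$. ∎

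## 7 The limits of tractability

We turn to algorithms that need not be local. We use two standard assumptions. The first is FPT $\ne$ W[1]: cliques of size $k$ cannot be detected in time $\varphi(k)N^{O(1)}$ for any computable $\varphi$. The second is the Exponential Time Hypothesis (ETH): for some $c>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{cn})$.

**Theorem 4.** *Let collections be represented as in Section 4, with their finite spaces part of the input.*

*(a) Assume FPT $\ne$ W[1], and let $\mathcal T$ be a recursively enumerable class of templates of bounded arity. The following are equivalent:*

- *$\mathcal T$ has bounded coherence width;*
- *coherence of collections with template in $\mathcal T$ is decidable in polynomial time;*
- *it is decidable in time $\varphi(T)N^{O(1)}$ for some computable $\varphi$.*

*(b) Assume ETH. For every $r$ there are $c>0$ and $w_0$ such that, for each fixed template of arity at most $r$ and width $w\ge w_0$, coherence cannot be decided in time $O(N^{cw/\log w})$.*

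*The lower bounds in (a) and (b) hold even for precise collections with strictly positive tables, and they also hold for weak coherence.*

For a graph $H$, an instance of $\mathrm{CSP}(H)$ consists of a domain $[d]=\{1,\dots,d\}$, with $d\ge2$, and a binary relation on $[d]$ for each edge. A solution assigns values to the vertices so that all the relations hold. We use two known results.

- **(G)** If FPT $\ne$ W[1] and $\mathcal H$ is a recursively enumerable class of graphs of unbounded treewidth, no algorithm solves $\mathrm{CSP}(H)$ for all $H\in\mathcal H$ in time $\varphi(H)d^{O(1)}$ with $\varphi$ computable ([11]; see [14] for this formulation).
- **(M)** Under ETH there is $\alpha>0$ such that, for every fixed graph $H$ of treewidth $t\geq2$, $\mathrm{CSP}(H)$ cannot be solved in time $O(d^{\alpha t/\log t})$ ([14]; see [7] for this formulation).

Theorem 4 will follow from the next reduction.

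**Proposition 3.** *From a template $T$ of arity $r$ and width $w>r$ one can compute a graph $H$, with $w-r-1\le\operatorname{tw}(H)<w$, that has the following property. Given an instance of $\mathrm{CSP}(H)$, one can in time $\varphi(T)d^{O(r)}$, with $\varphi$ computable, either find that it has no solution or construct a precise collection with template $T$ and strictly positive rational tables such that:*

- *if the instance has a solution, the collection has a strictly positive compatible joint;*
- *if it has none, the collection has no compatible joint.*

The intended joint draws an assignment uniformly at random. Groups of constraints send signals to one member, the *judge*, and a group may signal 1 only if it is satisfied. The table of the judge asserts that with positive probability all the signals are 1. No member that sees part of the assignment sees more than one signal, and this lets us compute the tables without knowing a solution.

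Making local views independent of a witness is an idea from zero-knowledge proofs, used for quantum marginals in [6]. Splitting a signal among several paths is standard in secure communication [8].

We first choose $H$ and the judge. Let $K$ be a maximal knot such that $G=G_K$ has treewidth $w-1$. Let $W$ be a minimal set of vertices such that the induced graph $G[W]$ has treewidth $w-1$. Then $|W|\ge w>r$, and

$$G[W\setminus V_l]\text{ is non-empty and connected for every }l\in K.\tag{5}$$

Indeed, if it were disconnected, $G[W]$ would be the union of two smaller induced subgraphs meeting in the clique $W\cap V_l$. Their tree decompositions could be joined at that clique, giving $G[W]$ a smaller treewidth.

Choose $j_0\in K$ such that $S=V_{j_0}\cap W$ is as large as possible. Put $W'=W\setminus S$ and $H=G[W']$. This graph is connected by (5). Since $|S|\le r$, its treewidth satisfies the stated bounds.

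Call $l\in K$ *sighted* if $V_l$ meets $W'$, and *blind* otherwise. The member $j_0$ is blind. By the choice of $j_0$, the scope of a sighted member never contains $S$.

**Lemma 4.** *There is a blind member $j^*$ such that:*

- *(J1) some path in $G$ from $O_{j^*}$ to $W'$ avoids $I_{j^*}$;*
- *(J2) for each sighted $l$, some path in $G$ from $V_{j^*}$ to $W\setminus V_l$ avoids $V_l$.*

*Paths may consist of a single vertex.*

*Proof.* For blind $j$, let $C_j$ be the component of $G-I_j$ containing $W'$. Let $Z_j\subseteq I_j$ be the set of vertices outside $C_j$ with a neighbour in $C_j$. Say that $j$ is *cut off* if it fails (J1), that is, if $O_j\cap C_j=\emptyset$.

For such a $j$, let $D_j$ be the component of $G-Z_j$ containing the clique $O_j$. It is disjoint from $C_j$, which is another component of $G-Z_j$. Let $B_j$ be the set of members of $K$ whose scopes meet $D_j$. Then $j\in B_j$, and

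$$l\in B_j\quad\Longrightarrow\quad V_l\subseteq D_j\cup Z_j,\quad l\text{ is blind},\quad C_l\supseteq C_j.\tag{6}$$

The member $j_0$ satisfies (J2), by means of any vertex of $S\setminus V_l$. So we may assume that $j_0$ is cut off. Every member of $B_{j_0}$ then satisfies (J2) as well. To see this, note that the scope of a sighted $l$ avoids $D_{j_0}$, by (6). We can thus move within $D_{j_0}$ to $O_{j_0}$, and from there within the clique $V_{j_0}$ to a vertex of $S\setminus V_l$.

It remains to show that some member of $B_{j_0}$ is not cut off. Suppose that they all are, and choose $j\in B_{j_0}$ with $C_j$ as large as possible. From $C_{j_0}\subseteq C_j$ we get $Z_{j_0}\subseteq C_j\cup Z_j$, so the connected set $D_j$ avoids $Z_{j_0}$. It contains $O_j$, which lies in $D_{j_0}\cup Z_{j_0}$ by (6). Hence $D_j\subseteq D_{j_0}$, and $B_j\subseteq B_{j_0}$.

By (6) and the choice of $j$, every $l\in B_j$ has $C_l=C_j$, and so $Z_j\subseteq I_l$. Therefore $O(B_j)\subseteq D_j$, and $B_j$ is barren in $K$. It is a proper subset, since it contains no sighted member. This contradicts the fact that $K$ is a knot. ∎

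*Proof of Proposition 3.* Let $F_1,\dots,F_h$ be the maximal sets among the sets $V_l\cap W'$ with $l$ sighted. They cover the vertices and edges of $H$. Let $Q_i\subseteq[d]^{F_i}$ consist of the assignments that satisfy all the constraints inside $F_i$. Then $z\in[d]^{W'}$ is a solution if and only if $z_{F_i}\in Q_i$ for all $i$. If some $Q_i$ is empty, we report that there is no solution.

*Step 1: the encoding.* For each $i$, let

$$\mathcal U_i=\{I_{j^*}\}\cup\{V_l:\ l\text{ is sighted and }F_i\not\subseteq V_l\}.$$

For each $U\in\mathcal U_i$, fix a path $\pi_{i,U}$ that starts in $V_{j^*}$, ends in $F_i$ and avoids $U$. For $U=I_{j^*}$ it exists by (J1) and the connectedness of $H$. For $U=V_l$ it exists by (J2) and (5).

An element of $\mathcal D_v$ consists of a value in $[d]$ if $v\in W'$, together with one bit for each pair $(i,U)$ whose path contains $v$. The paths and $W'$ avoid $I(K)$, so $\mathcal D_v$ is a singleton outside $O(K)$.

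Given $z\in[d]^{W'}$ and signals $\sigma\in\{0,1\}^h$, we draw $\xi\in\mathcal D_V$ as follows. Independently for each $i$, choose bits $(b_{i,U})_{U\in\mathcal U_i}$ uniformly among those with sum $\sigma_i$ modulo 2. Store $b_{i,U}$ at every vertex of $\pi_{i,U}$, and store $z_v$ at each $v\in W'$.

If $U\in\mathcal U_i$, then $\xi_U$ does not contain $b_{i,U}$, and the other bits with index $i$ are independent and uniform. So the law of $\xi_U$ does not depend on $\sigma_i$. This has three consequences:

- (E1) for blind $l$, the law of $\xi_{V_l}$ depends only on $\sigma$;
- (E2) for sighted $l$ with $V_l\cap W'\subseteq F_i$, it depends only on $(z_{F_i},\sigma_i)$, because no other $F_{i'}$ is contained in $V_l$;
- (E3) the law of $\xi_{I_{j^*}}$ does not depend on $(z,\sigma)$ at all.

*Step 2: the tables.* Put $\varepsilon=d^{-|W'|}/h$. We prescribe the following laws.

- (L1) The law of $\sigma$ puts mass $\varepsilon$ on $(1,\dots,1)$, a further mass $\varepsilon(|Q_i|-1)$ on the unit vector $e_i$ for each $i$, and the remaining mass on the zero vector.
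- (L2) Under the law of $(z_{F_i},\sigma_i)$, the assignment $z_{F_i}$ is uniform, and the point $(a,1)$ has mass $\varepsilon$ if $a\in Q_i$ and mass zero otherwise.

The choice of $\varepsilon$ makes these probability distributions. For blind $l$, let $\mu_l$ be the law of $\xi_{V_l}$ determined by (L1) and (E1). For sighted $l$, fix an $i$ with $V_l\cap W'\subseteq F_i$, and let $\mu_l$ be the law determined by (L2) and (E2).

Apply Lemma 3 with $\delta=\varepsilon/(4m)$. For $l\in K$, let $P_l$ be the conditional of $\Phi\mu_l$. Give uniform tables to the members outside $K$. All the tables are strictly positive.

The paths, the spaces $\mathcal Y_v$ and the systems $R^t$ depend only on $T$. So each table has at most $\varphi(T)d^r$ entries, for a computable $\varphi$. The mass functions $q^t$ in (4) are found by linear programming: impose $q(y)\geq1$ for all $y$ together with the inequalities (3), with $\delta/2$ and with denominators cleared, and then normalise. These programmes are feasible by tenability. Their dimensions depend only on $T$, and their coefficients have $O(|W'|\log d+\log m)$ bits. After enlarging $\varphi$, the whole construction takes time $\varphi(T)d^{O(r)}$.

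*Step 3: a solution gives a strictly positive joint.* Let $z^*$ be a solution. We define a law for $(z,\sigma)$. Put mass $\varepsilon$ on $(z^*,(1,\dots,1))$. For each $i$ and each $a\in Q_i\setminus\{z^*_{F_i}\}$, choose any extension $z^{i,a}\in[d]^{W'}$ of $a$, and put mass $\varepsilon$ on $(z^{i,a},e_i)$. So far each $z$ has received at most $h\varepsilon=d^{-|W'|}$. Add mass at the points $(z,0)$ until $z$ is uniform.

This law has marginals (L1) and (L2). The resulting law $\mu$ of $\xi$ therefore has the marginals $\mu_l$. By property 2, $\Phi\mu$ is strictly positive and induces the tables of $K$. Lemma 2, with uniform mass functions for the other maximal knots, gives a strictly positive joint compatible with the whole collection.

*Step 4: a compatible joint gives a solution.* Let $p$ be compatible with the collection, and let $\Gamma$ be the set of solutions of $(\Gamma_l)_{l\in K}$. Property 3 gives $p(\Gamma)\ge1-m\delta=1-\varepsilon/4$.

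Let $E$ be the event that, for every $i$, the bits belonging to the paths $\pi_{i,U}$, read at their first vertices, have sum 1. This event depends only on $\xi_{V_{j^*}}$. By (L1) and (E3), $\mu_{j^*}(E|\xi_{I_{j^*}})\ge\varepsilon$ whenever $\mu_{j^*}(\xi_{I_{j^*}})>0$. The latter condition holds on $\Gamma$, by property 1. So property 4 gives

$$p(E)\ge(1-\varepsilon/4)(\varepsilon-\delta)\ge\tfrac9{16}\varepsilon>\varepsilon/4.$$

Hence there is a point $(\xi,y)\in E\cap\Gamma$, and it satisfies $\mu_l(\xi_{V_l})>0$ for all $l\in K$.

Consecutive vertices of a path lie in a common scope, so all the copies of its bit in $\xi$ are equal. Fix $i$, and take $l$ with $V_l\cap W'=F_i$. Then $\mu_l$ was defined from the law of $(z_{F_i},\sigma_i)$, and $V_l$ contains the last vertex of every $\pi_{i,U}$. The bits at these vertices have sum 1. By (L2), the assignment that $\xi$ stores on $F_i$ lies in $Q_i$. As this holds for each $i$, the assignment stored on $W'$ is a solution. ∎

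*Proof of Theorem 4.* Bounded width gives polynomial time by Theorem 1, and this implies the third condition in (a).

For the lower bounds, note that the collection in Proposition 3 is coherent when the instance has a solution, and is not even weakly coherent otherwise. An algorithm for either notion therefore decides the instance.

In (a), suppose that the width is unbounded. The graphs obtained from the templates of $\mathcal T$ whose width exceeds their arity form a recursively enumerable class of unbounded treewidth. Given an instance on such a graph $H$, enumerate $\mathcal T$ until a template producing $H$ appears, and apply Proposition 3. An algorithm with running time $\varphi(T)N^{O(1)}$ would then contradict (G).

In (b), the template is fixed. The reduction takes time $O(d^a)$, and so has output length $O(d^a)$, for some $a$ depending only on $r$. Put $c=\alpha/(2a)$. Choose $w_0\ge2r+2$ such that $cw/\log w\ge1$ for all $w\ge w_0$. Then $t=\operatorname{tw}(H)$ satisfies $w/2\le t<w$. An algorithm with running time $O(N^{cw/\log w})$ would solve $\mathrm{CSP}(H)$ in time $O(d^{\alpha w/(2\log w)})$, which is $O(d^{\alpha t/\log t})$. This contradicts (M). ∎

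**Corollary 1.** *Assume FPT $\ne$ W[1]. If weak coherence is decidable in polynomial time on a recursively enumerable class of templates of bounded arity, then so is coherence. On the other hand, and without that assumption, there is such a class on which coherence is decidable in polynomial time while weak coherence is NP-hard.*

*Proof.* In the first claim the class has bounded width, by Theorem 4, and Theorem 1 applies.

For the second, use case (a) of the Introduction on arbitrary graphs instead of grids. The width is still 4. Let each $X_v$ take three values, and let $Y_e$ and $Z_e$ be binary. Let the first table at $e=uv$ make $Y_e=0$ certain. Let the second make it certain that $Z_e=0$, and that $Y_e=1$ exactly when $X_u=X_v$. Any compatible joint is concentrated on proper 3-colourings. Conversely, a proper 3-colouring, with all $Y_e=Z_e=0$, gives a compatible point mass. So weak coherence is equivalent to 3-colourability. ∎

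## 8 Discussion

On finite spaces, and above the arity, the coherence width is exactly the number of variables that have to be considered together in order to expose every incoherence. Under the assumptions of Theorem 4, it also marks the boundary of polynomial time. On classes of bounded arity, then, whatever can be checked in polynomial time can be checked by local reasoning.

The reversal in Corollary 1 has a simple explanation. Weak coherence tolerates a conflict on an event provided that the event can be given probability zero, and deciding whether all the conflicts can be avoided at once is a global problem. Strong coherence rejects a conflict inside a barren set wherever it occurs. Once such a set has been found coherent, it can be forgotten.

Our results have some limits. The lower bounds use spaces that may be large, so they do not classify templates over binary variables alone. Theorem 4 requires bounded arity, and its factor $\log w$ is inherited from (M). For weak coherence, Corollary 1 shows that bounded width is not sufficient for tractability unless P = NP. The natural candidate for the exact boundary in that case is the treewidth of the superblocks of [15], but we have not proved this.

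## References

[1] E. W. Adams. *The Logic of Conditionals*. Reidel, Dordrecht, 1975.

[2] K. A. Andersen and D. Pretolani. Easy cases of probabilistic satisfiability. *Annals of Mathematics and Artificial Intelligence*, 33:69–91, 2001.

[3] A. Atserias, A. Bulatov, and V. Dalmau. On the power of $k$-consistency. In *Proceedings of ICALP*, 2007.

[4] A. Atserias and Ph. G. Kolaitis. Consistency, acyclicity, and positive semirings. arXiv:2009.09488, 2020.

[5] V. Biazzo, A. Gilio, T. Lukasiewicz, and G. Sanfilippo. Probabilistic logic under coherence: complexity and algorithms. *Annals of Mathematics and Artificial Intelligence*, 45:35–81, 2005.

[6] A. Broadbent and A. B. Grilo. QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. In *Proceedings of FOCS*, 2020.

[7] R. Curticapean, S. Döring, D. Neuen, and J. Wang. Can you link up with treewidth? arXiv:2410.02606, 2024.

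[8] D. Dolev, C. Dwork, O. Waarts, and M. Yung. Perfectly secure message transmission. *Journal of the ACM*, 40:17–47, 1993.

[9] G. Emerson. On the complexity of the compatibility problem for succinctly encoded conditional distributions. arXiv:2608.31120, 2026.

[10] G. Georgakopoulos, D. Kavvadias, and C. H. Papadimitriou. Probabilistic satisfiability. *Journal of Complexity*, 4:1–11, 1988.

[11] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM*, 54(1), 2007.

[12] T. Korhonen. A single-exponential time 2-approximation algorithm for treewidth. In *Proceedings of FOCS*, 2021.

[13] J. Kwisthout and H. L. Bodlaender. Conditional lower bounds on the complexity of probabilistic inference. Technical Report UU-CS-2009-018, Utrecht University, 2009.

[14] D. Marx. Can you beat treewidth? *Theory of Computing*, 6:85–112, 2010.

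[15] E. Miranda and M. Zaffalon. Coherence graphs. In *Proceedings of ISIPTA*, 2007. Extended version in *Artificial Intelligence*, 173:104–144, 2009. Numbered references are to the 2007 version.

[16] E. Miranda and M. Zaffalon. Compatibility, desirability, and the running intersection property. *Artificial Intelligence*, 283:103274, 2020.

[17] P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory, Series B*, 58:22–33, 1993.

[18] R. D. Shachter. Evaluating influence diagrams. *Operations Research*, 34:871–882, 1986.

[19] N. N. Vorob'ev. Consistent families of measures and their extensions. *Theory of Probability and Its Applications*, 7:147–163, 1962.

[20] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, London, 1991.

[21] P. Walley, R. Pelessoni, and P. Vicig. Direct algorithms for checking consistency and making inferences from conditional probability assessments. *Journal of Statistical Planning and Inference*, 126:119–151, 2004.
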